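# ATTAINABLE ORDERS OF RECURRENCE UNDER MONOTONE COOLING, WITH APPLICATION TO SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orders of recurrence of a finite Markov chain with rare transitions satisfy the *order balance equations* of Connors and Kumar. These equations can have a continuum of solutions, and we ask which solutions actually occur as the cooling schedule varies. We answer this for irreducible chains, reversible or not, under nonincreasing schedules, with orders read as nonnegative real numbers. If the schedule may be randomized and may observe the chain, then *every* finite solution occurs.

Deterministic schedules obey further constraints. For those of a given positive finite order, we give a formula for the orders of recurrence and determine the attainable set exactly. It is a finite union of polytopes, closed under coordinatewise maximum. In simulated annealing, the new constraints link local minima between which the balance equations impose no relation. We exhibit landscapes with $d$ nonglobal local minima for which only a fraction $1/d!$ of a box of solutions is attained.

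## 1 INTRODUCTION

Let $X$ be a set of $n\ge2$ states. For $0<\epsilon<1$, let $P(\epsilon)$ be the stochastic matrix with off-diagonal entries

$$p_{ij}(\epsilon)=c_{ij}\epsilon^{V_{ij}},\qquad V_{ij}\ge0,\quad c_{ij}\ge 0,\quad \sum_{j\ne i}c_{ij}\le1. \tag{1}$$

Call $(i,j)$ an *edge* if $c_{ij}>0$. The following is assumed throughout.

**Assumption (H).** *The digraph of edges is strongly connected, and $V_{ij}>0$ on at least one edge.*

A *schedule* is a nonincreasing sequence $\epsilon(0),\epsilon(1),\dots$ in $(0,1)$. It defines a chain $x(t)$ whose law, written as a row vector, evolves by $\pi(t+1)=\pi(t)P(\epsilon(t))$. The initial law is arbitrary. By (H), the matrices $P(\epsilon)$ share one primitive zero pattern, so

$$\pi_i(t)>0\quad\text{for all } i \text{ and all large } t. \tag{2}$$

The *order of recurrence* of state $i$ and the *order of the schedule* are

$$\beta_i:=\inf\Big\{c>0:\sum_t\epsilon(t)^c\pi_i(t)<\infty\Big\},\qquad \rho:=\inf\Big\{c>0:\sum_t\epsilon(t)^c<\infty\Big\}. \tag{3}$$

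These are the orders of Connors and Kumar [1], except that we do not distinguish their $p^-$ from $p$, or their $-\infty$ from $0$. They showed that $\max_i\beta_i=\rho$ and that, for every nonempty proper subset $A$ of $X$,

$$\max_{i\in A,\ j\notin A}(\beta_i-V_{ij})^+=\max_{i\in A,\ j\notin A}(\beta_j-V_{ji})^+. \tag{4}$$

The two maxima run over the edges leaving and entering $A$, respectively.

Example 3.6 of [1] shows that (4) and $\rho$ need not determine $\beta$. The extra solutions might be artifacts of the equations, or each might be the true answer for some schedule. So we ask the converse question: *which solutions of the order balance equations are orders of recurrence?*

The answer depends on what the schedule may see. Theorem 2.2 shows that randomized feedback schedules attain every finite solution. No argument that also applies to such schedules can therefore improve on (4).

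We then treat deterministic schedules with $0<\rho<\infty$. Theorem 3.5 gives the orders of every such schedule, with no regularity beyond monotonicity. Our main result, Theorem 4.5, describes all the vectors so obtained. They are the coordinatewise maxima of finitely many vectors, each computed by a shortest path problem. Corollary 4.6 says exactly when $\rho$ alone determines the orders. Corollary 4.7 simplifies the description when the relevant well depths are distinct.

Section 5 shows what the new constraints look like in simulated annealing. Suppose that local minima of distinct depths $H_k\le\rho$ and costs $W_k\ge\rho$ are each joined, through a separate saddle, to a global minimum of cost $0$. Then (4) lets each $\beta_k$ range freely over $[0,H_k]$. A deterministic schedule of order $\rho$ attains a choice of positive values if and only if $(H_k-\beta_k)/W_k$ is a nonincreasing function of the depth.

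**Historical Background**

Hajek [3] found the exact cooling condition for convergence of simulated annealing, and Tsitsiklis [4] studied general chains of type (1). Orders of recurrence were introduced in [1], where the schedule need only be monotone up to a constant factor. Connors and Kumar [2] then gave graph-theoretic algorithms for finding the solutions of the balance equations. Borkar [5] introduced pathwise recurrence orders, and Niemiro and Pokarowski [6] used recurrence orders to describe the tail $\sigma$-field. Those two papers concern almost sure behavior, whereas the sums in (3) can be dominated by rare trajectories.

Chiang and Chow [7] obtained the asymptotics of the state probabilities for sufficiently slow and regular schedules. Catoni [8, 9] and Trouvé [10] proved large deviation estimates that are uniform over monotone schedules, and used them to find optimal convergence rates. Our Lemma 3.4 is an estimate of the same family. It is only a tool here, and we prove it directly because we need exact leak rates for nonreversible chains with tied depths. We know of no earlier description of the attainable set, with or without feedback.

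Three ideas are borrowed. The numbering of states in Section 3 is a version of the Freidlin–Wentzell hierarchy [11], organized by eigenvalues of killed chains as in [12]. The uniqueness step in Theorem 2.2 is the standard one for max-balanced graphs [13]. The parameters in Corollary 4.7 play the role of the fictive temperatures of glass physics [14].

## 2 COMPLETENESS OF THE BALANCE EQUATIONS UNDER FEEDBACK

**Definition 2.1.** A *feedback schedule* is a random sequence $\epsilon(t)\in(0,1)$, nonincreasing along every sample path. We require that $x(t)$ and $\epsilon(t)$ be adapted to a filtration $\mathcal F_t$ with

$$\Pr(x(t+1)=j\mid\mathcal F_t)=p_{x(t)j}(\epsilon(t)).$$

External randomization is allowed. The order $\beta_i$ is defined as in (3), using the sum $E\sum_t\epsilon(t)^c\,1\{x(t)=i\}$.

**Theorem 2.2.** *(Feedback attains every solution.) A vector $b\in[0,\infty)^X$ is the vector of orders of some feedback schedule if and only if it satisfies (4).*

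**Proof:** Necessity is the argument of [1], and it does not use (H). Give the move at time $t$ the weight $\epsilon(t)^c$. Exits from $A$ and entrances to $A$ alternate, and the weights do not increase. So the total weights of the exits and of the entrances up to any time differ by at most $1$. The expected total weight of the moves along $(i,j)$ is

$$c_{ij}\,E\sum_t\epsilon(t)^{c+V_{ij}}1\{x(t)=i\}.$$

The infimum of the $c>0$ that make this finite is $(\beta_i-V_{ij})^+$. This gives (4).

Conversely, let $b$ satisfy (4). If $b=0$, take $\epsilon(t)=e^{-t-1}$. Otherwise, call an edge $(i,j)$ *live* if $b_i>V_{ij}$, and *dead* if not.

Every live edge $(i,j)$ lies on a live cycle. Indeed, no live edge leaves the set of states reachable from $j$ by live edges. By (4) none enters it, so it contains $i$. Thus $X$ splits into classes, each strongly connected by live edges, with no live edge between classes.

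Fix a class $C$ with $\rho_C:=\max_Cb>0$. Take $\gamma>0$ smaller than $\rho_C$ and smaller than $b_i-V_{ij}$ for every live edge in $C$.

*Step 1: Uniqueness.* Suppose that $b'\in[0,\infty)^C$ satisfies (4) for the digraph of live edges in $C$, and that $\max_Cb'=\rho_C-\gamma$. We claim that $b'=b-\gamma$ on $C$.

Let $\Delta:=\max_C(b'-b)\ge-\gamma$, and let $A$ be the set where this maximum is attained. Suppose $A\ne C$. For $b$, the two sides of (4) at $A$ have a common value $f>\gamma$. For $b'$, the left side is $f+\Delta>0$ and the right side is strictly smaller. This is a contradiction. Hence $A=C$, and then $\Delta=-\gamma$.

*Step 2: One class.* Let $\epsilon_*(t):=(t+2)^{-1/(\rho_C-\gamma)}$. Run under $\epsilon_*$ the chain on $C$ in which each dead move is replaced by holding. By necessity and Step 1, its orders are $b_i-\gamma$.

On a dead edge from $i\in C$ we have $V_{ij}>b_i-\gamma$. So the expected number of suppressed moves is finite. By (2), for some large $T$ the original chain under $\epsilon_*$ has positive probability of being in $C$ at time $T$ and making no dead move afterwards.

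Let $\tau=T$ if $x(T)\notin C$. Otherwise, let $\tau\le\infty$ be the first $t>T$ for which $(x(t-1),x(t))$ is a dead edge. Use the feedback schedule

$$\epsilon(t)=\epsilon_*(t)\ \text{ for } t<\tau,\qquad \epsilon(t)=\epsilon_*(t)e^{-t}\ \text{ for } t\ge\tau,$$

and let $b'$ be its orders. For each $c>0$, the times $t<T$ and $t\ge\tau-1$ carry a total weight bounded by a constant. At all other times the chain is in $C$ and either holds or makes a live move.

Hence $b'$ vanishes off $C$, and the crossing argument shows that $b'$ satisfies (4) for the live edges in $C$. Since $\Pr(\tau=\infty)>0$ and $\epsilon\le\epsilon_*$, its maximum is $\rho_C-\gamma$. By Step 1, $b'=b-\gamma$ on $C$.

*Step 3: Mixing.* Let $C$ vary, and let $\gamma$ run through a sequence tending to $0$. This gives feedback schedules indexed by $q=1,2,\dots$, whose order vectors have supremum $b$.

Enumerate by $l$ the pairs $(i,c)$ with $c>b_i$ rational. Let $\Sigma_{ql}<\infty$ be the value of $E\sum_t\epsilon(t)^c1\{x(t)=i\}$ under schedule $q$. At time $0$, choose $q$ with probability proportional to $2^{-q}/(1+\max_{l\le q}\Sigma_{ql})$.

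Each of the enumerated sums stays finite, so the orders of the mixture are at most $b$. They are at least $b$ because every $q$ has positive probability. ∎

## 3 ORDERS OF RECURRENCE OF A DETERMINISTIC SCHEDULE

From now on schedules are deterministic. We first extract finitely many constants from the family $P(\epsilon)$.

Let $\mathbb F$ be the field of quotients of finite real linear combinations of real powers of $\epsilon$. A nonzero $f\in\mathbb F$ is asymptotic to a nonzero multiple of some $\epsilon^v$ as $\epsilon\to0$, so it has constant sign near $0$. Since $\mathbb F$ is closed under differentiation, $f/\epsilon^v$ is monotone near $0$. We write $f\asymp g$ if each is at most a constant times the other for small $\epsilon$. Inequalities between vectors or matrices are entrywise.

For a nonempty proper subset $Y$ of $X$, let $P_Y$ be the restriction of $P(\epsilon)$ to $Y\times Y$. Put

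$$Q_Y:=I-P_Y,\qquad G_Y:=Q_Y^{-1},\qquad \lambda_Y:=1-(\text{spectral radius of }P_Y)>0.$$

**Lemma 3.1.** *(Resolvents of the killed chain.) If $0\le\alpha<\lambda_Y$ and $R=(Q_Y-\alpha I)^{-1}$, then*

$$\frac1{\lambda_Y-\alpha}\le\operatorname{tr}R\le\frac n{\lambda_Y-\alpha},\qquad G_Y\le R\le(1-\alpha/\lambda_Y)^{-n}G_Y. \tag{5}$$

*Moreover, $\lambda_Y\sim\kappa_Y\epsilon^{h_Y}$ as $\epsilon\to0$, for some $\kappa_Y>0$ and $h_Y\ge0$.*

**Proof:** By Perron–Frobenius theory, $\lambda_Y$ is an eigenvalue of $Q_Y$. Also, for $Z\subseteq Y$, every eigenvalue $\zeta$ of $Q_Z$ has $\operatorname{Re}\zeta\ge\lambda_Z\ge\lambda_Y$. This gives the trace bounds. The Neumann series gives $G_Y\le R$.

By Cramer's rule,

$$R(i,j)=\sum_\omega p(\omega)\,\frac{\det(Q_{Y\setminus\omega}-\alpha I)}{\det(Q_Y-\alpha I)}.$$

Here $\omega$ runs over the self-avoiding paths from $i$ to $j$ in $Y$, and $p(\omega)$ is the product of the transition probabilities along $\omega$. All the determinants are positive. Every eigenvalue $\zeta$ as above satisfies $(1-\alpha/\lambda_Y)|\zeta|\le|\zeta-\alpha|\le|\zeta|$. Comparison with the case $\alpha=0$ proves the upper bound on $R$.

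Since $\operatorname{tr}G_Y\in\mathbb F$, the trace bounds give $\lambda_Y\asymp\epsilon^h$ for some $h\ge0$. The characteristic polynomial of $\epsilon^hG_Y$ then has bounded coefficients. They lie in $\mathbb F$, so they converge. Therefore the spectral radius $\epsilon^h/\lambda_Y$ converges, and its limit is positive. ∎

For $0<\delta<1$ and small $\epsilon$, let $R_Y^\delta$ be the resolvent with $\alpha=(1-\delta)\kappa_Y\epsilon^{h_Y}$. Its entries lie in $\mathbb F$, and $R_Y^\delta\asymp G_Y$ by (5).

**Definition 3.2.** *(Wells, depths and exponents.)* Number the states as follows. State $1$ has the largest stationary probability under $P(\epsilon)$ for all small $\epsilon$. Such a state exists because the stationary probabilities lie in $\mathbb F$.

When $1,\dots,k-1$ have been chosen, let $Y_k$ be the set of remaining states. For each $\delta$, some diagonal entry of $R^\delta_{Y_k}$ is largest for all small $\epsilon$. Choose as $k$ a state that has this property for arbitrarily small $\delta$.

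Put $h_k:=h_{Y_k}$ and $\kappa_k:=\kappa_{Y_k}$, with $h_1:=\infty$ and $\kappa_1:=0$. We call $h_k$ the *depth* of $k$. Since $\lambda_{Y_k}$ is nondecreasing in $k$,

$$h_1>h_2\ge\dots\ge h_n\ge0,\qquad \kappa_j\le\kappa_k\ \text{ if } j<k \text{ and } h_j=h_k. \tag{6}$$

The states of positive depth are the *wells*. They are $1,\dots,m$, say.

For $j<k$, define the *exponent* $a_{jk}$ by

$$M_{jk}:=\sum_{i\in Y_k}p_{ji}\,G_{Y_k}(i,k)\asymp\epsilon^{a_{jk}}, \tag{7}$$

with $a_{jk}=\infty$ if $M_{jk}=0$. Thus $M_{jk}$ is the mean number of visits to $k$, at fixed $\epsilon$, during an excursion from $j$ back to $\{1,\dots,k-1\}$. By (H), each $k\ge2$ has some $j<k$ with $a_{jk}<\infty$. Minima and maxima over $j<k$ are always restricted to such $j$.

**Lemma 3.3.** *(Comparison vectors.) Let $0<\eta<1/2$. There are a constant $K$ and, for all small $\epsilon$, nonnegative row vectors $\psi_k$ ($k\ge1$) and column vectors $\phi_k$ ($k\ge2$) with the following properties. Their entries are nondecreasing in $\epsilon$ and at most $K$. They vanish at the states $j<k$ and are at least $1$ at $k$. Finally,*

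$$\psi_kP\ge e^{-(1+\eta)\kappa_k\epsilon^{h_k}}\psi_k\quad\text{for every well }k, \tag{8}$$

$$\psi_j\ge K^{-1}\epsilon^{a_{jk}}\psi_k\quad\text{for }j<k, \tag{9}$$

$$(P\phi_k)(j)\le\begin{cases}e^{-(1-\eta)\kappa_k\epsilon^{h_k}}\phi_k(j),& j\ge k,\\ K\epsilon^{a_{jk}+h_k},& j<k.\end{cases} \tag{10}$$

*In particular, $a_{jk}\ge0$.*

**Proof:** Let $\psi_1$ be the stationary measure normalized by $\psi_1(1)=1$. It satisfies (8), and its entries are at most $1$.

For $k\ge2$, choose $\delta<\eta/(2n)$ such that $R:=R^\delta_{Y_k}$ has a largest diagonal entry at $k$. By (5), for small $\epsilon$,

$$R(k,k)\asymp\epsilon^{-h_k},\qquad 1/R(k,k)\le2n\delta\kappa_k\epsilon^{h_k}.$$

Set $\psi_k:=R(k,\cdot)/R(k,k)$ and $\phi_k:=R(\cdot,k)/R(k,k)$, extended by zero outside $Y_k$. These vectors are bounded, because $R\asymp G_{Y_k}$ and $G_{Y_k}(i,j)\le G_{Y_k}(j,j)\le n/\lambda_{Y_k}$.

With $\alpha=(1-\delta)\kappa_k\epsilon^{h_k}$, the resolvent equations give, on $Y_k$,

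$$\psi_kQ_{Y_k}\le\big(\alpha+1/R(k,k)\big)\psi_k\le(1+2n\delta)\kappa_k\epsilon^{h_k}\psi_k,\qquad Q_{Y_k}\phi_k\ge\alpha\phi_k.$$

The first inequality yields (8) for small $\epsilon$ when $h_k>0$. The second yields the first line of (10). The second line of (10) follows from (7).

For (9), let $\nu_k(i)$ be the mean number of visits to $i$, starting from $k$, before the first return to $\{1,\dots,k\}$. Then $\nu_1=\psi_1$, and $\nu_k=G_{Y_k}(k,\cdot)/G_{Y_k}(k,k)\asymp\psi_k$ for $k\ge2$. Starting from $j<k$, the chain reaches $k$ before returning to $\{1,\dots,k-1\}$ with probability $M_{jk}/G_{Y_k}(k,k)$. Counting only the visits from then until it leaves $Y_k$ gives $\nu_j\ge M_{jk}\nu_k$. This proves (9), and the $k$th entry of (9) shows that $a_{jk}\ge0$.

It remains to arrange monotonicity. Each nonzero entry of our vectors has the form $\epsilon^vg(\epsilon)$, where $v\ge0$ and $g$ is monotone near $0$ with a positive limit $g(0+)$. Let $w(\epsilon)$ be the sum of $|\log(g(\epsilon)/g(0+))|$ over all these entries. Near $0$, it is bounded and nondecreasing. Multiplying every vector by $e^{w(\epsilon)}$ makes all entries nondecreasing. The other properties are preserved after enlarging $K$. ∎

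Fix a schedule of order $\rho\in(0,\infty)$, so that $\epsilon(t)\to0$. Put

$$L(t):=\log\frac1{\epsilon(t)},\qquad S_k(s,t):=\kappa_k\sum_{s\le u<t}\epsilon(u)^{h_k}.$$

Define $J_1:=0$ and, for the wells $k\ge2$,

$$J_k(t):=\min_{j<k}\ \min_{0\le s\le t}\ \big[J_j(s)+a_{jk}L(s)+S_k(s,t)\big]. \tag{11}$$

The three terms are the costs of being in $j$ at time $s$, of passing to $k$, and of remaining there until $t$. For $k>m$, put $J_k(t):=\min_{j<k}[J_j(t)+a_{jk}L(t)]$.

By induction on $k$, each $J_k$ is nondecreasing, and for some constant $\bar a$,

$$J_k\le J_j+a_{jk}L,\qquad 0\le J_k\le\bar aL. \tag{12}$$

For wells we also have $J_k(t')\le J_k(t)+S_k(t,t')$ whenever $t\le t'$.

**Lemma 3.4.** *(Probabilities of the wells.) For every state $k$, $\log\pi_k(t)\ge-J_k(t)-o(L(t))$. For every well $k$, $\log\pi_k(t)=-J_k(t)+o(L(t))$.*

**Proof:** Fix $\eta$. Choose $t_0$ so that $\pi(t_0)$ is strictly positive and Lemma 3.3 applies for $\epsilon\le\epsilon(t_0)$. Constants $C$ may depend on $\eta$ and on the schedule.

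Let $k$ be a well and $t_0\le s\le t$. By (8) and the monotonicity of $\psi_k$,

$$\pi(s)\ge\alpha\psi_k(\epsilon(s))\quad\Longrightarrow\quad\pi(t)\ge\alpha e^{-(1+\eta)S_k(s,t)}\psi_k(\epsilon(t)). \tag{13}$$

We show by induction on $k$ that $\pi(t)\ge C^{-1}e^{-(1+\eta)J_k(t)}\psi_k(\epsilon(t))$ for $t\ge t_0$. For $k=1$, apply (13) from $t_0$. For a well $k\ge2$, let $(j,s)$ attain (11). If $s\ge t_0$, apply the inductive bound and (9) at time $s$, and then (13). If $s<t_0$, apply (13) from $t_0$ and use $S_k(t_0,t)\le J_k(t)$. For $k>m$, apply the inductive bound and (9) at time $t$.

For the upper bound, let $k\ge2$ and put $U(t):=\pi(t)\phi_k(\epsilon(t))\ge\pi_k(t)$. By (10) and the monotonicity of $\phi_k$, for $t\ge t_0$,

$$U(t+1)\le e^{-(1-\eta)\kappa_k\epsilon(t)^{h_k}}U(t)+K\sum_{j<k}\pi_j(t)\epsilon(t)^{a_{jk}+h_k}. \tag{14}$$

Let $k$ be a well, and assume $\pi_j\le Ce^{-(1-2\eta)J_j}$ for $j<k$. This is trivial for $j=1$. Iterating (14) and using (11), we get

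$$\begin{aligned}U(t)&\le Ce^{-(1-\eta)S_k(t_0,t)}+C\sum_{j<k}\sum_{s=t_0}^{t-1}\pi_j(s)\epsilon(s)^{a_{jk}+h_k}e^{-(1-\eta)S_k(s,t)}\\ &\le Ce^{-(1-2\eta)J_k(t)}\Big[1+\sum_{s<t}\kappa_k\epsilon(s)^{h_k}e^{-\eta S_k(s,t)}\Big].\end{aligned}$$

The last sum is at most $\int_0^\infty e^{-\eta y}dy$, which completes the induction. Since $J_k\le\bar aL$ and $\eta$ is arbitrary, the lemma follows. ∎

For $\mu\in[0,\infty)^m$, define $B(\mu)\in[0,\rho]^n$ by $B_1:=\rho$ and

$$B_k:=\max\Big\{0,\ \ \min(h_k,\rho)-\mu_k,\ \ \max_{j<k}(B_j-a_{jk})\Big\}, \tag{15}$$

where the middle term is omitted for $k>m$. Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. By induction on $k$, $B(\mu\wedge\mu')=B(\mu)\vee B(\mu')$.

**Theorem 3.5.** *(Formula for the orders.) For every schedule of order $\rho\in(0,\infty)$ and every state $k$,*

$$\beta_k=\Big[\limsup_{t\to\infty}\frac{\log t-J_k(t)}{L(t)}\Big]^+. \tag{16}$$

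*Moreover, $\beta=B(\mu)$, where $\mu_k:=\liminf_{t\to\infty}J_k(t)/L(t)$ for $k\le m$.*

**Proof:** For any nonnegative nondecreasing sequence $J$, we claim that

$$\inf\Big\{c>0:\sum_t\epsilon(t)^ce^{-J(t)}<\infty\Big\}=\Big[\limsup_t\frac{\log t-J(t)}{L(t)}\Big]^+. \tag{17}$$

The terms of the series are nonincreasing, so convergence forces them to be $o(1/t)$. This proves "$\ge$". With $J=0$, it also shows that $\log t\le(\rho+1)L(t)$ for large $t$. If $c$ exceeds the right side of (17) by $2\gamma>0$, the terms are eventually at most $\epsilon(t)^\gamma/t\le t^{-1-\gamma/(\rho+1)}$. This proves "$\le$". In particular, $\rho=\limsup_t\log t/L(t)$.

Lemma 3.4 now gives (16) for wells. For $k>m$ we use induction. The right side of (16) then equals $\max_{j<k}(\beta_j-a_{jk})^+$, and Lemma 3.4 shows that $\beta_k$ is at least this number. Let $c$ be larger than it. Since $h_k=0$, (14) gives

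$$\epsilon(t+1)^cU(t+1)\le e^{-(1-\eta)\kappa_k}\epsilon(t)^cU(t)+K\sum_{j<k}\epsilon(t)^{c+a_{jk}}\pi_j(t).$$

The last term is summable, hence so is $\epsilon(t)^cU(t)$. Thus $\beta_k\le c$. This proves (16), and also the recursion (15), for $k>m$.

It remains to check (15) for a well $k\ge2$. By (12) and (16), $\beta_k\ge\beta_j-a_{jk}$.

Next, let $0<b<\min(h_k,\rho)$, and let $t\to\infty$ along a sequence with $J_k(t)/L(t)\to\mu_k$. Let $t'$ be the first time at or after $t$ with $\log t'\ge bL(t')$. It exists because $b<\rho$. For $t\le u<t'$ we have $\epsilon(u)^{h_k}<u^{-h_k/b}$, so $S_k(t,t')\to0$. Therefore

$$\frac{\log t'-J_k(t')}{L(t')}\ge b-\frac{J_k(t)+o(1)}{L(t)}\longrightarrow b-\mu_k.$$

Hence $\beta_k\ge\min(h_k,\rho)-\mu_k$.

For the reverse inequality, suppose $\beta_k>0$. Take a sequence of times attaining the limit superior in (16), along which $\log t/L(t)\to b\le\rho$. If $b\le h_k$, then $\beta_k\le\min(h_k,\rho)-\mu_k$.

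If $b>h_k$, then for large $t$ in the sequence and all $s\le t/2$,

$$S_k(s,t)\ge\tfrac12\kappa_k\,t\,\epsilon(t)^{h_k}>\bar aL(t).$$

So a pair $(j,s)$ attaining (11) has $s>t/2$. Pass to a subsequence on which $j$ is fixed. Then

$$(\beta_k-o(1))L(t)\le\log2+\log s-J_j(s)-a_{jk}L(s)\le(\beta_j-a_{jk}+o(1))L(s).$$

Since $\beta_k>0$ and $L(s)\le L(t)$, we conclude that $\beta_k\le\beta_j-a_{jk}$. ∎

## 4 NECESSARY AND SUFFICIENT CONDITIONS FOR A SOLUTION TO BE ATTAINED

Fix $\rho\in(0,\infty)$. By Theorem 3.5, it suffices to find the possible vectors $\mu$. Call a well *frozen* if $h_k>\rho$, and *active* otherwise. The frozen wells come first in the numbering.

For $g\in(0,\rho]$ and $w\in[0,\infty]$, the *leak vector with parameters* $(g,w)$ is the vector $r\in[0,\infty]^m$ given by

$$r_k=0\ \text{ if }h_k>g,\qquad r_k=\kappa_kw\ \text{ if }h_k=g,\qquad r_k=\infty\ \text{ if }h_k<g. \tag{18}$$

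It describes the effect on the wells of about $w\epsilon^{-g}$ steps at a small value of $\epsilon$.

Leak vectors are totally ordered, and they are closed under addition and positive scaling. The smallest is $0$. The largest has parameters $(\rho,\infty)$ and is infinite at every active well. For wells $j<k$ there is a constant $\gamma_{jk}\in[0,1]$ such that every leak vector satisfies

$$r_k-r_j=\gamma_{jk}r_k\quad\text{whenever }r_k<\infty. \tag{19}$$

Indeed, by (6) we may take $\gamma_{jk}=1$ if $h_j>h_k$, and $\gamma_{jk}=1-\kappa_j/\kappa_k$ if $h_j=h_k$.

**Definition 4.1.** *(Profiles.)* A *profile* is a nonincreasing, left-continuous step function $r$ from $(0,1]$ to the leak vectors, with finitely many steps.

A *route* to the well $k$ consists of wells $1=j_0<j_1<\dots<j_p=k$ with $a_{j_{l-1}j_l}<\infty$, together with jump points $0\le\xi_1\le\dots\le\xi_p\le\xi_{p+1}:=1$. Its *cost* is

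$$\sum_{l=1}^p\Big[a_{j_{l-1}j_l}\,\xi_l+\int_{\xi_l}^{\xi_{l+1}}r_{j_l}(\xi)\,d\xi\Big]. \tag{20}$$

Let $z_k(r)$ be the infimum of the costs of routes to $k$.

This is a scaled form of (11). Unrolling that recursion gives

$$J_k(t)=\min\sum_{l=1}^p\big[a_{j_{l-1}j_l}L(s_l)+S_{j_l}(s_l,s_{l+1})\big], \tag{21}$$

over the same sequences of wells and over times $0\le s_1\le\dots\le s_p\le s_{p+1}=t$. The point $\xi$ corresponds to $L(s)/L(t)$.

A profile is nonincreasing, so it describes cooling that only accelerates. This property will let us realize it without producing smaller values of $J_k/L$ along the way. A general schedule has no such property, so we first show that nothing is lost by imposing it.

A *staircase* consists of points $0=\theta_0\le\theta_1\le\dots\le\theta_N=1$ and arbitrary leak vectors $\sigma^1,\dots,\sigma^N$. A route in a staircase jumps at indices $0\le q_1\le\dots\le q_p\le q_{p+1}:=N$, and it costs

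$$\sum_{l=1}^p\Big[a_{j_{l-1}j_l}\theta_{q_l}+\sum_{q_l<q\le q_{l+1}}\sigma^q_{j_l}\Big].$$

The *value* of the staircase is the vector of least costs.

**Lemma 4.2.** *(Reduction to accelerating cooling.) The values of staircases are exactly the vectors $z(r)$ of profiles. The infimum defining $z_k(r)$ is attained.*

**Proof:** Write $\Delta_q:=\theta_q-\theta_{q-1}$. To *merge at* $q$, where $0<q<N$, is to delete $\theta_q$ and replace $\sigma^q,\sigma^{q+1}$ by their sum. This amounts to forbidding jumps at index $q$. We claim that merging preserves the value in each of the following cases:

(i) $\Delta_{q+1}=0$;

(ii) $\Delta_q,\Delta_{q+1}>0$ and $\sigma^q/\Delta_q\le\sigma^{q+1}/\Delta_{q+1}$.

Consider a route of finite cost whose jumps at index $q$ lead from $i$ to $j>i$, with exponents summing to $a$. The route pays $\sigma_j^{q+1}$, which is therefore finite. By (19), moving all these jumps to index $q+1$ changes the cost by

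$$a\Delta_{q+1}-\gamma_{ij}\sigma_j^{q+1}.$$

In case (i) this is at most $0$. In case (ii), $\sigma^q_j$ is also finite, and moving the jumps to index $q-1$ changes the cost by

$$\gamma_{ij}\sigma^q_j-a\Delta_q.$$

By (ii), the two changes cannot both be positive. This proves the claim.

Given a profile, form the staircase on its break points, with $\sigma^q=\int_{\theta_{q-1}}^{\theta_q}r$. The jump points of any route can be inserted as extra points and then removed by merges of type (ii). Hence this staircase has value $z(r)$, and the infimum is attained.

Given a staircase, merge until neither case applies. Then $\Delta_q>0$ for $q\ge2$. If $\Delta_1=0$, jumps at index $0$ can be postponed to index $1$ at no extra cost, so the first step can be dropped. Since leak vectors are totally ordered, the remaining vectors $\sigma^q/\Delta_q$ decrease with $q$. Taken on the intervals $(\theta_{q-1},\theta_q]$, they form a profile with the given value. ∎

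**Lemma 4.3.** *(Sufficient condition for attainment.) For any profiles $r^1,\dots,r^d$, there is a schedule of order $\rho$ with $\mu=z(r^1)\wedge\dots\wedge z(r^d)$.*

**Proof:** The schedule holds the value $e^{-\ell}$ for $T_\ell$ steps, for the *levels* $\ell=1,2,\dots$ in turn. To *run level $\ell$ at* the leak vector with parameters $(g,w)$ means to take

$$T_\ell=\lceil w_\ell e^{g\ell}\rceil,\qquad w_\ell:=\min\{\ell,\max(w,1/\ell)\}.$$

The contribution of this level to $S_k$ is $\kappa_kT_\ell e^{-h_k\ell}$. As $\ell\to\infty$, it tends to the $k$th entry of the leak vector. We will use only finitely many pairs $(g,w)$, so the convergence is uniform.

For $\Lambda=2^{4^i}$, $i=1,2,\dots$, call the set of levels $\Lambda^{1/2}<\ell\le\Lambda$ a *window*. The preceding window ends at $\Lambda^{1/4}$. Assign the given profiles to the windows cyclically. In a window with profile $r$, run level $\ell$ at $r(\ell/\Lambda)$. Run all other levels with parameters $(\rho,\infty)$.

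Then $T_\ell\le\ell e^{\rho\ell}+1$ always, and $T_\ell\ge e^{\rho\ell}$ infinitely often. So the schedule has order $\rho$.

*Upper bound on $\mu_k$.* Let $r$ be one of the profiles, and fix an optimal route to $k$. For a window with profile $r$, put $\ell_l:=\max(\lfloor\xi_l\Lambda\rfloor,\Lambda^{1/2})$ for $1\le l\le p+1$. In (21), let $s_l$ be the first time at level $\ell_l+1$, and let $t=s_{p+1}$.

The levels spent in $j_l$ lie in the window and satisfy $\xi_l<\ell/\Lambda\le\xi_{l+1}$. On that interval $r_{j_l}$ is finite, because the route has finite cost. So the sum in (21), divided by $L(t)=\Lambda+1$, tends to (20). Thus $\mu_k\le z_k(r)$.

*Lower bound on $\mu_k$.* Take times $t\to\infty$ with $J_k(t)/L(t)\to\mu_k$, and take minimizers in (21). Put $\ell:=L(t)$. Let $\Lambda$ be the end of the last window that begins at or before level $\ell$. Along a subsequence, this window has a fixed profile $r$, the wells $j_l$ are fixed, and

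$$L(s_l)/\ell\to\xi_l,\qquad \Lambda/\ell\to y\in[0,\infty].$$

For $0<\xi<1$, let $\tilde r_j(\xi)$ be the limit inferior of the contribution of level $\lceil\xi\ell\rceil$ to $S_j$. Fatou's lemma gives

$$\mu_k\ge\sum_l\Big[a_{j_{l-1}j_l}\xi_l+\int_{\xi_l}^{\xi_{l+1}}\tilde r_{j_l}(\xi)\,d\xi\Big]. \tag{22}$$

Earlier windows end below level $\ell^{1/2}$. So level $\lceil\xi\ell\rceil$ is eventually run either at the largest leak vector or at $r(\lceil\xi\ell\rceil/\Lambda)$.

Suppose $y\ge1$. Since $r$ is nonincreasing, $\tilde r\ge r$ except possibly at break points. Hence $\mu_k\ge z_k(r)$.

Suppose $y<1$. Then $\tilde r_j=\infty$ on $(y,1)$ for every active well $j$. A route that enters an active well stays among active wells. Since the right side of (22) is finite, every jump into an active well has $\xi_l=1$. All the integrals in (20) then vanish for this route, and again $\mu_k\ge z_k(r)$. ∎

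**Lemma 4.4.** *(Necessary condition for attainment.) For every schedule of order $\rho$, the vector $\mu$ is the coordinatewise minimum of the values of $m$ staircases with $N=m^2$.*

**Proof:** The vectors $(J_k(t)/L(t))_{k\le m}$ are bounded. Each of their limit points is at least $\mu$, and for each $k$ some limit point has $k$th entry $\mu_k$. So it suffices to show that every limit point is the value of such a staircase.

For each $t$, choose a minimizer in (21) for every well. List all their jump times, together with $0$ and $t$, as $0=u_0\le u_1\le\dots\le u_N=t$. Repeating times if necessary, we may take $N=m^2$. For every well, the minimum in (21) is unchanged when jumps are restricted to these times.

Take a sequence of times that realizes the limit point. Along a subsequence,

$$L(u_q)/L(t)\to\theta_q,\qquad S_k(u_{q-1},u_q)/L(t)\to\sigma_k^q\in[0,\infty].$$

We check that each $\sigma^q$ is a leak vector.

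- If $k$ is frozen, then $S_k$ is bounded, so $\sigma^q_k=0$.
- If $h_j=h_k<\infty$, then $\sigma_j^q/\kappa_j=\sigma^q_k/\kappa_k$.
- If $h_j>h_k$, then $S_j\le\delta S_k+C_\delta$ for every $\delta>0$. So $\sigma_j^q>0$ forces $\sigma_k^q=\infty$.

Thus $\sigma^q$ is either $0$ or of the form (18), with $g$ the largest depth at which it is nonzero.

The restricted minimum is a minimum of finitely many finite sums of nonnegative terms. After division by $L(t)$, it therefore converges to the least cost in this staircase. ∎

Combining the three lemmas with Theorem 3.5 answers our question.

**Theorem 4.5.** *(Necessary and sufficient condition for attainment.) Assume (H), let $0<\rho<\infty$, and fix any initial law. A vector $b$ is the vector of orders of recurrence of some deterministic nonincreasing schedule of order $\rho$ if and only if*

$$b=B(z(r^1))\vee\dots\vee B(z(r^m))$$

*for some profiles $r^1,\dots,r^m$, not necessarily distinct. The set of these vectors is closed under coordinatewise maximum, and it is a finite union of polytopes.*

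**Proof:** The map $B$ turns minima into maxima. So necessity follows from Lemmas 4.4 and 4.2, and sufficiency from Lemma 4.3. That lemma allows any finite number of profiles, which gives closure under maximum.

By the same lemmas, the attainable set consists of the images under $B$ of the minima of the values of $m$ staircases with $N=m^2$. The leak vectors form finitely many families, each of which is a single vector or is given by (18) with $g$ fixed and $w\in[0,\infty)$.

Once a family is chosen for each $\sigma^q$, the parameters $\theta_q$ and $w$ range over a polyhedron. On it, the cost of each route is linear or identically infinite, and a route with all its jumps at index $N$ has finite cost. Hence $b$ is a continuous function of the parameters that is affine on each of finitely many polyhedral pieces. Its image is a finite union of polyhedra, and it lies in $[0,\rho]^n$. ∎

Put $D_k:=0$ for frozen wells, and $D_k:=\min_{j<k}(D_j+a_{jk})$ for all other states.

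**Corollary 4.6.** *(When the order of the schedule suffices.) Among deterministic schedules of order $\rho\in(0,\infty)$, the smallest attainable vector is $((\rho-D_k)^+)_k$ and the largest is $B(0)$. All these schedules have the same orders of recurrence if and only if $h_k+D_k\le\rho$ for every active well $k$.*

**Proof:** The zero profile has $z=0$. The largest profile has $z_k=D_k$, and induction in (15) then gives $B_k=(\rho-D_k)^+$. These are the two extremes, since $z$ is nondecreasing in $r$ and $B$ is nonincreasing.

For an active well, $B_k(0)\ge h_k>0$. So equality of the extremes forces $h_k\le\rho-D_k$. Conversely, under this condition, induction in (15) gives $B_k(0)=(\rho-D_k)^+$. ∎

**Corollary 4.7.** *(Distinct depths.) Suppose that the active wells have distinct depths. Then the vectors $z(r)$ are exactly those given by*

$$z_k=0\ \text{ for frozen }k,\qquad z_k=\min_{j<k}(z_j+a_{jk}\theta_k)\ \text{ for active }k,$$

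*where the numbers $\theta_k\in[0,1]$ are nondecreasing in $k$.*

**Proof:** Let $r$ be a profile. Frozen wells have $z_k=0$, by making all jumps at $0$. Let $u_k$ be the length of the initial interval on which $r_k=\infty$, and $v_k$ the length of the one on which $r_k>0$. Since the active depths are distinct, $v_j\le u_k\le v_k$ for $j<k$. We claim that, for active $k$,

$$\min_{j<k}(z_j+a_{jk}u_k)\le z_k\le\min_{j<k}(z_j+a_{jk}v_k).$$

A route of finite cost enters $k$, from some $j$, at a point $\xi\ge u_k\ge v_j$. Deleting this jump leaves a route to $j$ with no additional integral cost. This gives the lower bound.

For the upper bound, take an optimal route to $j$. Move its jumps beyond $v_k$ back to $v_k$, which does not increase the cost. Then append a jump to $k$ at $v_k$.

The intermediate value theorem now supplies $\theta_k\in[u_k,v_k]$, and these numbers are nondecreasing. Conversely, given the $\theta_k$, let $r_k$ be $\infty$ on $(0,\theta_k]$ and $0$ afterwards, for each active $k$. This defines a profile with $u_k=v_k=\theta_k$. ∎

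**Remark 4.8.** In Corollary 4.7, the well $k$ behaves as though the parameter were $\epsilon^{\theta_k}$ rather than $\epsilon$. A deterministic schedule cannot empty a deep well without also emptying the shallower ones, so deeper wells remember higher temperatures. This ordering is the information missing from (4). A feedback schedule escapes it by treating the wells differently on different sample paths.

## 5 APPLICATION TO SIMULATED ANNEALING

Simulated annealing for a cost function $W$ is the case $V_{ij}=(W_j-W_i)^+$. We compute the attainable set for a family of trees.

The center is the state $1$, with $W_1=0$. For $k=2,\dots,m$, there is an arm $1\leftrightarrow k'\leftrightarrow k$. Its local minimum $k$ has cost $W_k$, and its saddle $k'$ has cost $W_k+H_k$. We assume that $c_{k'1}+c_{k'k}=1$ and that

$$0<H_k\le\rho\le W_k.$$

On a tree, (4) is equivalent to balance across each edge. Its solutions with $\beta_1=\rho$ are therefore

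$$\beta_{k'}=0,\qquad 0\le\beta_k\le H_k. \tag{23}$$

They form a box, with no relation between different arms. By Theorem 2.2, feedback attains the whole box.

After the center is removed, $Q_{Y_2}$ is block diagonal. The block of arm $k$ has determinant $c_{kk'}c_{k'1}\epsilon^{H_k}$, and its trace tends to $1$. Label the arms by decreasing $H_k$, and by increasing $c_{kk'}c_{k'1}$ in case of ties. Then the wells are $1,\dots,m$, with

$$h_k=H_k,\qquad\kappa_k=c_{kk'}c_{k'1},\qquad a_{1k}=W_k.$$

The only other finite exponents are $a_{1k'}=W_k+H_k$ and $a_{kk'}=H_k$. Hence (15) gives $\beta_k=(H_k-\mu_k)^+$.

**Example 5.1.** *(Distinct depths.)* Let $H_2>\dots>H_m$. By Corollary 4.7, the vectors $z(r)$ have entries $W_k\theta_k$, with $\theta_k\in[0,1]$ nondecreasing. This family is closed under minimum. So the attainable orders are exactly $\beta_k=(H_k-W_k\theta_k)^+$.

Equivalently, a point of the box (23) is attained by a deterministic schedule of order $\rho$ if and only if

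$$\frac{H_j-\beta_j}{W_j}\le\frac{H_k-\beta_k}{W_k}\qquad\text{whenever }2\le j<k\text{ and }\beta_k>0. \tag{24}$$

For necessity, the left side is at most $\theta_j$ and the right side equals $\theta_k$. For sufficiency, take $\theta_k=\max_{2\le j\le k}(H_j-\beta_j)/W_j$.

If the $W_k$ are proportional to the $H_k$, then (24) says that $\beta_2/H_2\ge\dots\ge\beta_m/H_m$. The attainable set is then a simplex, and it occupies the fraction $1/(m-1)!$ of the volume of the box.

**Example 5.2.** *(Equal depths.)* Take two arms with $H_k=W_k=\rho=1$ and $\kappa_2\le\kappa_3$. Profiles have the form $r_k=\kappa_kw(\xi)$, so

$$z_k=\min_{0\le\xi\le1}\Big[\xi+\kappa_k\int_\xi^1w\Big].$$

It follows that $0\le z_2\le z_3\le\min(1,\kappa_3z_2/\kappa_2)$.

Every such pair occurs. The pair $(1,1)$ comes from $w\equiv\infty$. For the others, let $w$ be infinite on $(0,\theta]$ and constant afterwards, with $\int_\theta^1w=y$. Then $z_k=\min(1,\theta+\kappa_ky)$, and the equations $z_k=\theta+\kappa_ky$ have a solution with $0\le\theta<1$ and $y\ge0$.

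This region is closed under minimum. The attainable points of the unit square are therefore exactly those with

$$1-\beta_2\ \le\ 1-\beta_3\ \le\ \frac{\kappa_3}{\kappa_2}\,(1-\beta_2).$$

Thus, when depths are tied, the attainable set can depend on the sizes of the constants $c_{ij}$, which the balance equations do not involve.

**Example 5.3.** *(One arm.)* Up to an additive constant in the cost, Example 3.6 of [1] is the case of one arm with $H_2=W_2=\rho=1$ and $\kappa_2=1/2$. For the schedule $\epsilon(t)=1/(t+1)$, $t\ge1$, used there, (11) gives $J_2(t)=\frac12\log t+O(1)$. So the order left undetermined in that example is $\beta_2=1/2$, as a direct computation also shows. By Example 5.1, every other value in $[0,1]$ is the true order for some other schedule of order $1$.
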